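\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Block}{\mathsf{Block}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Scan}{\mathsf{Scan}}
\newcommand{\Loc}{\mathsf{Localize}}
\newcommand{\panel}[2]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{#1.} #2}}\par\medskip}

\title{Optimal Convergence Constants for Strongly Convex\\ Stochastic Optimization without Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
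Chou, Sandhu, Wang and Yu proved two high probability guarantees for stochastic gradient descent (SGD) on a $\lambda$-strongly convex function with $G$-bounded stochastic gradients. In units of $G^2/(\lambda^2t)$, the squared distance to the minimizer is at most $500\log(1/\delta)$ at a fixed time, and at most $1000(\log(1/\delta)+\log\log(t+1))$ at all times. These rates have the optimal order, and the learning rate that achieves them depends on $\lambda$.

We show that the best leading constant in both guarantees is $2$, and that it can be approached without knowing $\lambda$. For every $\varepsilon>0$ we give an algorithm that takes only the domain as input and has function value error at most $\bigl((1+\varepsilon)\sigma^2(\log(1/\delta)+\log\log(et))+C_\varepsilon G^2\bigr)/(\lambda t)$ at all times $t$. Here $\sigma\le G$ is the noise level in a single direction. At a fixed time the iterated logarithm disappears. No smoothness is assumed, and $C_\varepsilon$ depends on $\varepsilon$ alone. No algorithm can replace $1+\varepsilon$ by a number below $1$, even if it knows every parameter. We also prove that the original tuned SGD attains the constant $2$ for the squared distance.
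\end{abstract}

\section{Introduction}
A convergence guarantee for a stochastic algorithm tells us how many samples buy a given accuracy at a given confidence. For strongly convex optimization the order of this number is well understood. Its leading constant is hidden by the usual proofs, and the usual algorithms must be told the curvature of the objective.

These two shortcomings seem to pull in opposite directions. An optimal constant leaves almost no samples to spare, whereas learning the curvature calls for a search over many scales. In this work we remove both shortcomings with one algorithm. We begin with a puzzle that explains why the search can be cheap.

\subsection{A warm-up puzzle about searching for a scale}\label{sec:puzzle}
A number $r\in[2^{-n},1]$ is hidden, and you want to learn it up to a constant factor. For a price of $1/i^2$ you may submit a guess $\rho$ to judge number $i$. The judge says ``keep'' if $\rho\le r$, says ``halve'' if $\rho>i^2r$, and may say either in between. How much do you have to pay?

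Binary search with the best judge costs about $\log_2n$. In fact $\pi^2/6$ is enough. Start at $\rho=1$, visit the judges in the order $i=n,\dots,1$, and obey each of them. The guess always stays above $r/2$. If judge $i$ is the last one to say ``keep'', the final guess is at most $2^{1-i}i^2r\le 9r/4$. If nobody says it, the final guess is $2^{-n}\le r$. In our algorithm the judges will be short runs of SGD.

\subsection{The main result: optimal constants for strongly convex functions}\label{sec:setup}
\panel{Setup}{The domain $\cW\subset\Real^d$ is compact and convex, with Euclidean diameter $D>0$. The function $F:\cW\to\Real$ is $\lambda$-strongly convex and possibly nonsmooth. Its minimizer is $w^*$, and $\Delta(w):=F(w)-F(w^*)$. A query at $w\in\cW$ returns a vector $\hat g$ with $\|\hat g\|\le G$, whose mean $g$ given the past is a subgradient of $F$ at $w$. The \emph{noise} is $\xi:=g-\hat g$. We let $\sigma\in(0,G]$ be any number such that, at every query,
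\[
\Exp\bigl[\exp\ip{v}{\xi}\bigm|\text{past}\bigr]\le\exp(\sigma^2\|v\|^2/2)\qquad\text{for all }v\in\Real^d .
\]
After $t$ queries an algorithm reports a point $w_t\in\cW$, and we put $X_t:=\|w_t-w^*\|^2$.}

Introducing $\sigma$ adds no assumption, since $\sigma=G$ is always valid by Hoeffding's lemma. It can be much smaller: noise that is uniform on a sphere of radius $G/2$ allows $\sigma^2=G^2/(4d)$.

Chou, Sandhu, Wang and Yu~\cite[Theorem~1.1]{CSWY} study the iteration
\begin{equation}\label{eq:sgd}
w_t=\Proj_{\cW}\bigl(w_{t-1}-\hat g_t/(\lambda t)\bigr),
\end{equation}
where $\hat g_t$ is the answer to a query at $w_{t-1}$. They give the following bounds, each with probability $1-\delta$:
\begin{equation}\label{eq:old}
X_T\le\frac{500\,G^2\log\frac1\delta}{\lambda^2T}\ \text{ for a fixed }T,\qquad
X_t\le\frac{1000\,G^2(\log\frac1\delta+\log\log(t+1))}{\lambda^2t}\ \text{ for all }t .
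\end{equation}
We keep their names for the two types of guarantee, \emph{last iterate} and \emph{strong uniform} convergence, and apply them to the sequence of reported points.

\begin{theorem}[Optimal constants without tuning]\label{thm:main}
For every $\varepsilon\in(0,1]$ there are a number $C_\varepsilon=O(\varepsilon^{-35})$, depending only on $\varepsilon$, and a deterministic algorithm, whose only inputs are $\cW$ and $\varepsilon$, with the following property. On every instance of the setup and for every $\delta\in(0,1)$,
\begin{itemize}
\item (last iterate convergence) for every $T\in\N$,
\[
\Pr\left[\Delta(w_T)>\frac{(1+\varepsilon)\sigma^2\log\frac1\delta+C_\varepsilon G^2}{\lambda T}\right]<\delta\,;
\]
\item (strong uniform convergence)
\[
\Pr\left[\exists t\in\N,\ \Delta(w_t)>\frac{(1+\varepsilon)\sigma^2\bigl(\log\frac1\delta+\log\log(et)\bigr)+C_\varepsilon G^2}{\lambda t}\right]<\delta\,.
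\]
\end{itemize}
\end{theorem}

Since $X_t\le2\Delta(w_t)/\lambda$, the coefficients $500G^2$ and $1000G^2$ in~\eqref{eq:old} both become $2(1+\varepsilon)\sigma^2$. The algorithm knows none of $\lambda,G,\sigma,\delta,T$, and there is no burn-in time that depends on the instance. Knowing these parameters would not give a better leading constant.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\lambda>0$, $0<\sigma\le G$ and $0<\gamma<2$. There is an interval $\cW$ on which the following holds for every algorithm, even a randomized one that knows all the parameters.
\begin{itemize}
\item If $\delta$ is small enough and $T$ is large enough in terms of $\delta$, then on some instance\\ $\Pr[X_T>\gamma\sigma^2\log(1/\delta)/(\lambda^2T)]>\delta$.
\item On some instance, almost surely $X_t>\gamma\sigma^2\log\log(et)/(\lambda^2t)$ for infinitely many $t$.
\end{itemize}
\end{theorem}

The algorithm of Theorem~\ref{thm:main} restarts and averages SGD, and its additive constant is very large. If $\lambda$ is known and only the distance matters, then the unmodified iteration has the optimal leading constant for $\sigma=G$, with small lower order terms.

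\begin{theorem}[The original iteration]\label{thm:tuned}
For every $\delta\in(0,1)$, $\varepsilon\in(0,1]$ and $T\in\N$, the iterates~\eqref{eq:sgd} satisfy each of the following with probability at least $1-\delta$:
\[
X_T\le\frac{2G^2\log\frac2\delta}{\lambda^2T}\,,\qquad\qquad
X_t\le\frac{(2+3\varepsilon)G^2\bigl(\log\frac{4}{\varepsilon^3\delta}+\log\log(et)\bigr)}{\lambda^2t}\quad\text{for all }t\in\N .
\]
\end{theorem}

\subsection{A chicken and egg problem for the learning rate}
The optimal constant comes from a simple inequality. For any adaptively chosen queries $z_t$, Lemma~\ref{lem:conc} shows that, with probability $1-\delta$,
\[
\sum_t\Delta(z_t)\le\sum_t\ip{\hat g_t}{z_t-w^*}+\frac{\sigma^2\log(1/\delta)}{\lambda}.
\]
The last term has the true $\lambda$ in it, whether or not the algorithm knows $\lambda$. It therefore suffices to make the sum on the right, the \emph{regret} against $w^*$, of lower order over nearly all the queries.

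SGD has small regret if it runs in a small ball that contains $w^*$, with a learning rate proportional to the radius. To choose that radius we need the distance to $w^*$, which is the quantity we set out to bound. A short pilot run does not break this circle. It may overlook a long and gently sloping direction that only the main run has enough samples to see.

\subsection{Tackling the problem using a Lagrange multiplier}
We cut the main run into blocks, each confined to a ball. After a block, the regret is a known affine function of the comparator. We maximize this function over the feasible part of the ball and record the Lagrange multiplier $p$ of the ball constraint. If the regret against $w^*$ was large, then $p$ is correlated with the direction of $w^*$.

With this direction in hand, finding the distance to $w^*$ becomes the puzzle of Section~\ref{sec:puzzle}. We solve it with a small fraction of the queries of one block, and the ball grows to contain $w^*$ in one step, however far away $w^*$ was. Consequently \emph{at most one block per epoch has large regret}. Blocks are short, so that block does not affect the leading constant.

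\subsection{Related work}
For known $\lambda$, high probability bounds of optimal or nearly optimal order appear in~\cite{HK,RSS,HLPR,HLR}, and bounds that separate the noise from the Lipschitz constant appear in~\cite{LZ}. Time-uniform bounds were developed further in~\cite{CFW,PRS}, and data-dependent envelopes in~\cite{ALBJ,BR}. The need for an iterated logarithm goes back to Farrell~\cite{Far}; see~\cite{DH,CFW} for estimation and optimization. Van Parys~\cite{vP} studies the optimal failure exponent for convex problems at a fixed horizon. Adaptation to an unknown $\lambda$ is studied in~\cite{JN,CO,CH,LKBCH}. Section~\ref{sec:compare} compares the guarantees.

Several of our ingredients are borrowed. Shrinking balls are used in~\cite{HK}, suffix averaging in~\cite{RSS}, and our step sizes are the scalar form of AdaGrad~\cite{DHS}. Cancelling martingale noise against strong convexity is an idea of~\cite{KT}. Reading a lower model of $F$ off a run is in the spirit of accuracy certificates~\cite{NOR}. Lemma~\ref{lem:conc}(b) uses the stopping time method of~\cite{CSWY}. Theorem~\ref{thm:tuned} adapts the hyperbolic cosine argument of Pinelis~\cite{Pin} and uses stitching as in~\cite{HRMS}.

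\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects facts from convexity and probability. Section~\ref{sec:framework} builds the subroutines, and Section~\ref{sec:analysis} assembles them and proves Theorem~\ref{thm:main}. Theorems~\ref{thm:lower} and~\ref{thm:tuned} are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations.}
Logarithms are natural, and $B(c,R)$ is the closed ball with center $c$ and radius $R$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The point $w_0\in\cW$ is arbitrary. Ties are broken by a fixed measurable rule. We insert idle queries, whose answers are ignored, so that every subroutine call starts at a deterministic time and uses exactly the number of queries allotted to it.

\subsection{Strong convexity and slope}
For $w\in\cW$ and a subgradient $g$ at $w$, strong convexity gives
\begin{equation}\label{eq:sc}
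\frac\lambda2\|w-w^*\|^2\le\Delta(w)\le\ip{g}{w-w^*}-\frac\lambda2\|w-w^*\|^2 .
\end{equation}
Every point has a subgradient of norm at most $G$. Hence $F$ is $G$-Lipschitz, $\|w-w^*\|\le G/\lambda$, $D\le2G/\lambda$ and $\Delta(w)\le G^2/\lambda$. For $c\in\cW$ and $R>0$ define
\[
\phi(c,R):=\frac1R\Bigl(F(c)-\min_{\cW\cap B(c,R)}F\Bigr)\in[0,G],\qquad
\omega(c):=\sqrt{2\Delta(c)/\lambda}\ \ge\|c-w^*\| .
\]
We call $\phi(c,R)$ the \emph{slope}. Convexity along the segment from $c$ to $y\in\cW$ gives
\[
F(c)-F(y)\le\phi(c,R)\max\{R,\|y-c\|\},
\]
so the slope is nonincreasing in $R$. Taking $y=w^*$ gives $\frac\lambda2\omega^2\le\phi\max\{R,\omega\}$, that is, $\omega\le\max\{\sqrt{2\phi R/\lambda},\,2\phi/\lambda\}$. By the AM-GM inequality,
\begin{equation}\label{eq:omega}
\omega(c)\le\frac R{16}+\frac{8\phi(c,R)}\lambda .
\end{equation}

\subsection{Concentration inequalities}
We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^\ell$ with probability at most $e^{-\ell}$.

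\begin{lemma}\label{lem:conc}
Fix $n$ query times, and let $z_t,\hat g_t,\xi_t$ $(1\le t\le n)$ be the corresponding points, answers and noises. Let $\ell>0$. Given the history before the first of these queries, each of the following holds with probability at least $1-e^{-\ell}$.
\begin{itemize}
\item[(a)] $\sum_{t\le n}\ip{\xi_t}{v_t}\le\sigma V\sqrt{2n\ell}$, where $\{v_t\}$ is a given predictable sequence with $\|v_t\|\le V$.
\item[(b)] $\|\sum_{t\le n}\xi_t\|\le2G\sqrt n+2\sigma\sqrt{2n\ell}$.
\item[(c)] $\sum_{t\le k}\Delta(z_t)\le\sum_{t\le k}\ip{\hat g_t}{z_t-w^*}+\sigma^2\ell/\lambda$ for all $k\le n$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\theta>0$ and predictable $v_t$, the process $\exp\sum_{t\le k}(\theta\ip{\xi_t}{v_t}-\theta^2\sigma^2\|v_t\|^2/2)$ is a supermartingale. So, with probability at least $1-e^{-\ell}$,
\[
\sum_{t\le k}\ip{\xi_t}{v_t}\le\frac{\theta\sigma^2}2\sum_{t\le k}\|v_t\|^2+\frac\ell\theta\qquad\text{for all }k\le n .
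\]
For (a), take $\theta=\sqrt{2\ell/n}/(\sigma V)$. For (c), take $\theta=\lambda/\sigma^2$ and $v_t=z_t-w^*$, and add up the upper bounds in~\eqref{eq:sc}.

For (b), let $\Lambda$ be the claimed bound, let $S_k=\sum_{t\le k}\xi_t$, and let $\tau$ be the first $k$ with $\|S_k\|>\Lambda$. Apply (a) to $v_t=\mathbf 1_{\tau\ge t}S_{t-1}$ and $V=\Lambda$. Since $\|\xi_t\|\le2G$, on the resulting event
\[
\|S_{\min\{n,\tau\}}\|^2\le4G^2n+2\sum_{t\le n}\ip{\xi_t}{v_t}\le4G^2n+2\Lambda\sigma\sqrt{2n\ell}\le\Lambda^2 .
\]
This forces $\tau>n$.
\end{proof}

\section{Our Framework for Locating the Minimizer}\label{sec:framework}
We build the subroutines in three steps. Each subroutine has a budget $n$ and a notion of being \emph{$\nu$-accurate}, which becomes weaker as $\nu$ grows. The three steps are deterministic. Section~\ref{sec:accuracy} then bounds the probability that a call is inaccurate.

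\subsection{Step 1: Regret analysis}
Let $c\in\cW$, and let $K\subseteq\cW\cap B(c,R)$ be nonempty, closed and convex. A \emph{run} of length $n$ on $K$ starts at $z_1=\Proj_K(c)$. For $t=1,\dots,n$ it queries $z_t$, receives $\hat g_t$, and sets
\[
z_{t+1}=\Proj_K(z_t-\eta_t\hat g_t),\qquad\eta_t=R/\sqrt{H_t},\qquad H_t=\textstyle\sum_{s\le t}\|\hat g_s\|^2 .
\]
It does not move while $H_t=0$. Its \emph{average} is $x=\frac1n\sum_{t\le n}z_t$, and its \emph{regret} is the affine function $\Reg(y)=\sum_{t\le n}\ip{\hat g_t}{z_t-y}$. For $y\in K$ and $H_t>0$, nonexpansiveness of the projection gives
\[
\ip{\hat g_t}{z_t-y}\le\frac{\|z_t-y\|^2-\|z_{t+1}-y\|^2}{2\eta_t}+\frac{\eta_t}2\|\hat g_t\|^2 .
\]
Sum by parts, using $\|z_t-y\|\le2R$ and $\sum_t\|\hat g_t\|^2/\sqrt{H_t}\le2\sqrt{H_n}$. This yields
\begin{equation}\label{eq:regret}
\Reg(y)\le3R\sqrt{H_n}\le3GR\sqrt n\qquad\text{for all }y\in K .
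\end{equation}

\panel{$\Block(c,R,n)$}{Do a run of length $n$ on $K=\cW\cap B(c,R)$, with average $x$. Let $h=-\frac1n\sum_t\hat g_t$, and let $\hat y$ maximize $\ip h\cdot$ on $K$. Choose $p$ in the normal cone of $B(c,R)$ at $\hat y$ such that $h-p$ is in the normal cone of $\cW$ at $\hat y$. Return $(x,p)$. This uses $n$ queries.}

Such a $p$ exists. Indeed, $h$ is normal to $K$ at $\hat y$, and the normal cone of $K$ is the sum of the two normal cones because $\cW$ meets the interior of the ball~\cite[Corollary~23.8.1]{Roc}. The conditions on $p$ say that $\ip p{\hat y-c}=R\|p\|$ and that $\ip h{y-\hat y}\le\ip p{y-\hat y}$ for all $y\in\cW$. Since $\Reg(y)=\Reg(\hat y)+n\ip h{y-\hat y}$, the bound~\eqref{eq:regret} extends to the whole domain:
\begin{equation}\label{eq:cert}
\Reg(y)\le3GR\sqrt n+n\bigl(\ip p{y-c}-R\|p\|\bigr)\qquad\text{for all }y\in\cW .
\end{equation}
We call the block $\nu$-accurate if
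\begin{equation}\label{eq:blockacc}
F(x)-F(y)\le\ip p{y-c}-R\|p\|+\nu\bigl(R+\|y-c\|\bigr)\qquad\text{for all }y\in\cW .
\end{equation}
In that case, taking $y=c$ and using $F(c)-F(x)\le\phi(c,R)R$ gives
\begin{equation}\label{eq:p}
\|p\|\le\phi(c,R)+\nu .
\end{equation}

The second primitive compares the best value on $K$ with $F(c)$, using gradients only.

\panel{$\Test(K,c,R,n)$}{Do a run of length $n$ on $K$, with average $x$. For $t=1,\dots,n$, query $c+\frac tn(x-c)$ and receive $\hat g'_t$. Return $v=\frac1{nR}\sum_t\ip{\hat g'_t}{x-c}$. This uses $2n$ queries.}

We call the test $\nu$-accurate if $F(x)\le\min_KF+\nu R$ and $|v-(F(x)-F(c))/R|\le\nu$.

\subsection{Step 2: Scale analysis}
The next subroutine plays the strategy from the puzzle. It estimates how far the sublevel set $\{F\le F(c)\}$ extends inside a cone around $p$. Its parameters include an aperture $\alpha\in(0,1)$ and a threshold $s\ge0$.

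\panel{$\Scan(c,p,\alpha,s,n)$}{Let $u=p/\|p\|$, or $u=0$ if $p=0$. Start with $\rho=D/\alpha$. For $i=n,n-1,\dots,1$, form
\[
K(\rho)=\{y\in\cW\cap B(c,\rho):\ip u{y-c}\ge\alpha\rho\},
\]
and halve $\rho$ if $K(\rho)$ is empty or $\Test(K(\rho),c,\rho,\lceil n/i^2\rceil)>i^2s$. At the end return $Q=2\rho$. We allot $6n\ge2(\pi^2/6+1)n$ queries.}

We call the scan $\nu$-accurate if $\nu\ge G/\sqrt n$ and, for every $i$, the test at step $i$ is $i^2\nu$-accurate whenever it is performed.

\begin{lemma}\label{lem:scan}
The output $Q$ of a $\nu$-accurate scan has the following properties.
\begin{itemize}
\item[(a)] If $s\ge2\nu$, then every $y\in\cW$ with $F(y)\le F(c)$ satisfies $\ip p{y-c}\le\alpha\|p\|\max\{Q,\|y-c\|\}$.
\item[(b)] For any $s\ge0$, we have $Q\le\dfrac{4\omega(c)}\alpha+\dfrac{18(s+\nu)}{\lambda\alpha^2}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $r=\max\{Q,\|y-c\|\}$, and suppose that $\ip u{y-c}>\alpha r$. Then $Q<D/\alpha$, so at least one halving occurred, and the last one was applied to the radius $\rho=Q$. The point $c+(Q/r)(y-c)$ belongs to $K(Q)$, and its value is at most $F(c)$ by convexity. So a test was performed at that step $i$, and it returned $v\le2i^2\nu\le i^2s$. This contradicts the halving.

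(b) If every step halves, then $Q=2^{1-n}D/\alpha\le2G/(\lambda\alpha\sqrt n)\le2\nu/(\lambda\alpha)$. Otherwise, let $i$ be the last step that does not halve, and let $\rho$ be its radius, so that $Q=2^{2-i}\rho$. The average $x$ of that test satisfies $\|x-c\|\ge\alpha\rho$ and $\Delta(x)\le\Delta(c)+i^2(s+\nu)\rho$. By~\eqref{eq:sc},
\[
\alpha^2\rho^2\le2\|x-w^*\|^2+2\|c-w^*\|^2\le\frac4\lambda\bigl(\Delta(x)+\Delta(c)\bigr)\le4\omega(c)^2+\frac{4i^2(s+\nu)}\lambda\,\rho .
\]
Hence $\rho\le2\omega(c)/\alpha+4i^2(s+\nu)/(\lambda\alpha^2)$. Finally, $2^{2-i}\le2$ and $2^{2-i}i^2\le9/2$.
\end{proof}

\subsection{Step 3: Improvement analysis}
Alternating blocks and scans produces a small ball with a small slope. This ball need not contain $w^*$, and it is accurate only up to constant factors. It serves as the pilot run.

\panel{$\Loc(n)$}{Start with $(c,R)=(w_0,D)$. For $k=n,n-1,\dots,1$, let $n_k=\lceil n/k^2\rceil$ and do
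\[
(x,p)\gets\Block(c,R,n_k),\qquad Q\gets\Scan(x,p,\tfrac12,\|p\|,n_k),\qquad(c,R)\gets(x,\max\{Q,R/2\}).
\]
Return $(c,R)$. We allot $19n\ge7(\pi^2/6+1)n$ queries.}

We call it $\nu$-accurate if $\nu\ge G/\sqrt n$ and, for every $k$, the block and the scan of round $k$ are $k^2\nu$-accurate.

\begin{lemma}\label{lem:loc}
The output of a $\nu$-accurate call of $\Loc$ satisfies $\phi(c,R)\le84\nu$, $R\lesssim\nu/\lambda$ and $\omega(c)\lesssim\nu/\lambda$.
\end{lemma}
\begin{proof}
Let $(c_k,R_k)$ be the state after round $k$, let $(c_{n+1},R_{n+1})=(w_0,D)$, and write $\phi_k=\phi(c_k,R_k)$. Consider round $k$ and put $\mu=k^2\nu$. By~\eqref{eq:p}, $\|p\|\le\phi_{k+1}+\mu$.

We first bound the slope. Let $y$ minimize $F$ on $\cW\cap B(c_k,R_k)$. We have $\|c_k-c_{k+1}\|\le R_{k+1}\le2R_k$, and so $R_{k+1}+\|y-c_{k+1}\|\le5R_k$. Thus~\eqref{eq:blockacc} gives
\[
\phi_kR_k=F(c_k)-F(y)\le\ip p{y-c_k}+5\mu R_k .
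\]
If $\|p\|\ge2\mu$, the inner product is at most $\|p\|R_k/2$ by Lemma~\ref{lem:scan}(a). Otherwise it is at most $\|p\|R_k\le(\|p\|/2+\mu)R_k$. In both cases
\[
\phi_k\le\tfrac12\phi_{k+1}+7k^2\nu .
\]
Since $\phi_{n+1}\le G\le7(n+1)^2\nu$, unrolling gives, for $1\le k\le n+1$,
\[
\phi_k\le7\nu\sum_{j\ge0}2^{-j}(k+j)^2\le7k^2\nu\sum_{j\ge0}2^{-j}(j+1)^2=84k^2\nu .
\]
In particular, $\|p\|\lesssim k^2\nu$ in round $k$.

We next bound the radius. Lemma~\ref{lem:scan}(b) and~\eqref{eq:omega} give
\[
Q\le8\omega(c_k)+\frac{72(\|p\|+\mu)}\lambda\le\frac{R_k}2+\frac{Ck^2\nu}\lambda
\]
for an absolute constant $C\ge1$. Either $R_k=Q$ or $R_k=R_{k+1}/2$, so $R_k\le\max\{R_{k+1}/2,\ 2Ck^2\nu/\lambda\}$. Also $R_{n+1}\le2G/\lambda\le2C(n+1)^2\nu/\lambda$. Therefore $R_1\le2C\max_k(2^{1-k}k^2)\,\nu/\lambda\lesssim\nu/\lambda$. The bound on $\omega(c_1)$ follows from~\eqref{eq:omega}.
\end{proof}

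\subsection{Concentration for the subroutines}\label{sec:accuracy}
\begin{lemma}\label{lem:acc}
Let $\ell\ge1$ and $\nu=3(G+\sigma\sqrt\ell)/\sqrt n$. Given the past, a call with budget $n$ fails to be $\nu$-accurate with probability at most $3e^{-\ell}$ for $\Block$ and for $\Test$, at most $4e^{-\ell}$ for $\Scan$, and at most $8e^{-\ell}$ for $\Loc$.
\end{lemma}
\begin{proof}
For any run and any $y\in\cW$, convexity gives
\begin{equation}\label{eq:otb}
n\bigl(F(x)-F(y)\bigr)\le\Reg(y)+\sum_t\ip{\xi_t}{z_t-y}.
\end{equation}

\emph{Block.} The last sum is at most $\sum_t\ip{\xi_t}{z_t-c}+\|\sum_t\xi_t\|\,\|y-c\|$. By Lemma~\ref{lem:conc}(a,b), outside an event of probability $2e^{-\ell}$ this is at most $\sigma R\sqrt{2n\ell}+n\nu\|y-c\|$, simultaneously for all $y$. Together with~\eqref{eq:cert}, this proves~\eqref{eq:blockacc}.

\emph{Test.} Let $y$ be the minimizer of $F$ on $K$, which is determined before the call. By~\eqref{eq:regret}, \eqref{eq:otb} and Lemma~\ref{lem:conc}(a) with $V=2R$, we have $F(x)-F(y)\le\nu R$ outside an event of probability $e^{-\ell}$.

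Now let $f_t=F(c+\frac tn(x-c))$ and $a_t=\frac1n\ip{g'_t}{x-c}$, where $g'_t$ is the conditional mean of $\hat g'_t$. The subgradient inequality gives $a_t\ge f_t-f_{t-1}$ for $1\le t\le n$, and $a_t\le f_{t+1}-f_t$ for $1\le t<n$. Hence
\[
0\le\sum_ta_t-\bigl(F(x)-F(c)\bigr)\le a_n+f_0-f_1\le\frac{2GR}n .
\]
By Lemma~\ref{lem:conc}(a), used with both signs, $|v-\frac1R\sum_ta_t|\le\sigma\sqrt{2\ell/n}$ outside an event of probability $2e^{-\ell}$. Finally, $2G/n+\sigma\sqrt{2\ell/n}\le\nu$.

\emph{Scan and Localize.} For a call with budget $\lceil n/i^2\rceil$, use the parameter $i^2\ell$ in place of $\ell$. The resulting accuracy is at most $3i(G+i\sigma\sqrt\ell)/\sqrt n\le i^2\nu$. Since $\sum_{i\ge1}e^{-i^2\ell}\le1.1\,e^{-\ell}$, a union bound over the tests gives $3.3\,e^{-\ell}$ for $\Scan$. A union bound over the rounds then gives $(3+4)\cdot1.1\,e^{-\ell}$ for $\Loc$.
\end{proof}

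\section{Our Analysis of Self-Tuning SGD}\label{sec:analysis}
The algorithm has one parameter, an integer $A\ge3$, which will be of order $1/\varepsilon$. Let $J=A^4$.

\panel{Self-tuning SGD}{In epoch $m=1,2,\dots$, let $n=A^m$ and do the following.
\begin{enumerate}
\item $(c,R)\gets\Loc(A^2n)$.
\item Repeat $J$ times, with $c$ fixed:
\[
(x,p)\gets\Block(c,R,n),\qquad R\gets\max\bigl\{R,\ \Scan(c,p,1/J,AJ\|p\|,n/A)\bigr\}.
\]
\end{enumerate}
The blocks in line 2 are the \emph{main blocks}. Let $m(t)$ be the epoch of the last main block completed within the first $t$ queries, or $0$ if there is none. If $m(t)\le1$, report $w_t=w_0$. Otherwise report the average $w_t$ of all query points of the completed main blocks of epochs $m(t)-1$ and $m(t)$.}

We prove the following statement, from which both parts of Theorem~\ref{thm:main} follow.

\begin{theorem}[Convergence within an epoch]\label{thm:epoch}
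There is an absolute constant $C_0$ such that, for all $m\ge2$ and $\ell\ge1$,
\[
\Pr\left[\exists t\text{ with }m(t)=m,\ \ \Delta(w_t)>\frac{(1+C_0/A)\sigma^2\ell+C_0A^{35}G^2}{\lambda t}\right]\le17Je^{-\ell}.
\]
\end{theorem}

\paragraph{Section structure.}
Section~\ref{sec:epoch} bounds the regret of the main blocks, which is the central step. Section~\ref{sec:convergence} proves Theorems~\ref{thm:epoch} and~\ref{thm:main}. Section~\ref{sec:compare} discusses earlier bounds.

\subsection{Regret of the main blocks}\label{sec:epoch}
\begin{lemma}\label{lem:epoch}
Fix an epoch and $\ell\ge1$, and let $\Reg_j$ be the regret of its $j$-th main block. With probability at least $1-8Je^{-\ell}$,
\[
\sum_{j=1}^J\max\{\Reg_j(w^*),0\}\lesssim\frac{\sigma^2\ell/A+A^{35}G^2}\lambda .
\]
\end{lemma}
\begin{proof}
Let $\nu=3(G+\sigma\sqrt\ell)/\sqrt n$. By Lemma~\ref{lem:acc}, outside an event of probability $(8+7J)e^{-\ell}\le8Je^{-\ell}$, the call of $\Loc$ is $(\nu/A)$-accurate, every main block is $\nu$-accurate, and every scan in line 2 is $\sqrt A\,\nu$-accurate, hence $A\nu$-accurate. Assume all of this.

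Let $R_j$ and $p_j$ be the radius and the multiplier of the $j$-th main block. Let $Q_j$ be the output of the scan after it, so that $R_{j+1}=\max\{R_j,Q_j\}$. Write $b=\|c-w^*\|$. Lemma~\ref{lem:loc} gives
\[
\phi(c,R_1)\lesssim\frac\nu A,\qquad R_1\lesssim\frac\nu{A\lambda},\qquad b\le\omega(c)\lesssim\frac\nu{A\lambda}.
\]
The radii do not decrease, so the slopes do not increase, and~\eqref{eq:p} gives $\|p_j\|\lesssim\nu$ for every $j$. By Lemma~\ref{lem:scan}(b),
\[
Q_j\le4J\omega(c)+\frac{18J^2(AJ\|p_j\|+A\nu)}\lambda\lesssim\frac{A^{13}\nu}\lambda ,
\]
and hence $R_j\lesssim A^{13}\nu/\lambda$ for every $j$. By~\eqref{eq:cert},
\[
\Reg_j(w^*)\le3GR_j\sqrt n+n\Gamma_j,\qquad\text{where }\Gamma_j:=\ip{p_j}{w^*-c}-R_j\|p_j\| .
\]
There are three kinds of blocks.
\begin{itemize}
\item $b\le R_j$. The ball contains $w^*$, and $\Gamma_j\le0$.
\item $R_j<b\le R_{j+1}$. This happens for at most one $j$, and then $\Gamma_j\le\|p_j\|b\lesssim\nu b$.
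\item $R_{j+1}<b$. Then $Q_j<b$. If $\|p_j\|\ge2\nu/J$, the threshold of the scan is at least $2A\nu$, so Lemma~\ref{lem:scan}(a) with $y=w^*$ gives $\Gamma_j\le\|p_j\|b/J$. Otherwise $\Gamma_j\le\|p_j\|b\le2\nu b/J$. In both cases $\Gamma_j\lesssim\nu b/J$.
\end{itemize}
Therefore $\sum_j\max\{\Gamma_j,0\}\lesssim\nu b\lesssim\nu^2/(A\lambda)$, and
\[
\lambda\sum_j\max\{\Reg_j(w^*),0\}\lesssim A^{17}G\nu\sqrt n+\frac{n\nu^2}A\lesssim A^{17}G^2+A^{17}G\sigma\sqrt\ell+\frac{\sigma^2\ell}A .
\]
To finish, use $A^{17}G\sigma\sqrt\ell\le\sigma^2\ell/A+A^{35}G^2$.
\end{proof}

The scans may overshoot the distance to $w^*$ by a large factor. The proof shows why this is harmless: the resulting regret grows like $\sqrt\ell$, whereas the leading term grows like $\ell$.

\subsection{Convergence analysis}\label{sec:convergence}
\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
We first check that almost every query enters the average. Suppose that $m(t)=m$ and that $j\ge1$ main blocks of epoch $m$ are complete. Then $w_t$ is an average of $N=JA^{m-1}+jA^m\ge A^{m+3}$ points. The other queries made by time $t$ fall into four groups.
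\begin{itemize}
\item Epoch $k$ uses $JA^k(1+6/A+19/A^2)\le6JA^k$ queries. So the epochs before $m-1$ use at most $9JA^{m-2}\le9N/A$.
\item The two calls of $\Loc$ in epochs $m-1$ and $m$ use $19(A^{m+1}+A^{m+2})\le26N/A$.
\item The scans that follow the averaged blocks use at most $6N/A$.
\item If $j<J$, an unfinished main block uses at most $A^m\le N/A$. If $j=J$, then $N\ge A^{m+4}$, and epoch $m+1$ has so far used at most $19A^{m+3}+A^{m+1}\le20N/A$.
\end{itemize}
Thus $t\le(1+61/A)N$.

Apply Lemma~\ref{lem:epoch} to epochs $m-1$ and $m$. Apply Lemma~\ref{lem:conc}(c) once, to the list of all queries in the main blocks of these two epochs. The total failure probability is at most $(16J+1)e^{-\ell}$. Outside the failure event, Jensen's inequality gives, for all $t$ with $m(t)=m$,
\[
\lambda N\Delta(w_t)\le\sigma^2\ell+\lambda\sum_{\text{averaged blocks}}\Reg(w^*)\le\sigma^2\ell+C\Bigl(\frac{\sigma^2\ell}A+A^{35}G^2\Bigr),
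\]
where $C$ is absolute. Multiplying by $t/N\le1+61/A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be the least integer with $A\ge3$ and $(1+C_0/A)(1+1/A)\le1+\varepsilon$. Then $A\lesssim1/\varepsilon$. Let $C_\varepsilon$ be a large enough absolute multiple of $A^{35}$.

If $m(t)\le1$, then $t\le6A^5+19A^4+A^2\le13A^5$. Hence $\lambda t\Delta(w_t)\le13A^5G^2$, and both bounds hold surely at such times. It remains to treat the times with $m(t)\ge2$.

\medskip\noindent\textbf{Last iterate convergence.}
The index $m(T)$ is deterministic. Apply Theorem~\ref{thm:epoch} with $m=m(T)$ and $\ell=\log(18J/\delta)$. The failure probability is less than $\delta$. Since $\sigma\le G$, the contribution of $\log(18J)$ is absorbed into $C_\varepsilon G^2$.

\medskip\noindent\textbf{Strong uniform convergence.}
Apply Theorem~\ref{thm:epoch} for every $m\ge2$, with
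\[
\ell_m=\log\frac{18JA}\delta+\Bigl(1+\frac1A\Bigr)\log m .
\]
Since $\sum_{m\ge2}m^{-1-1/A}\le A$, the failure probabilities sum to less than $\delta$. If $m(t)=m$, then $t\ge A^m\ge e^m$, and so $\log m\le\log\log(et)$. The choice of $A$ now gives the claim, after the contribution of $\log(18JA)$ is absorbed into $C_\varepsilon G^2$.
\end{proof}

\subsection{Comparison with previous analysis}\label{sec:compare}
When $\lambda$ is known, the closest results are~\eqref{eq:old}, the bound with constant $624$ in~\cite[Proposition~1]{RSS}, the time-uniform bounds in~\cite{PRS,CFW}, and the function value bound in~\cite{HLR}. These determine the order of the error, and~\cite{CFW} assumes smoothness. The envelopes in~\cite{ALBJ,BR} serve a different purpose: they certify the observed trajectory of a given algorithm. We know of no earlier publication that attains the optimal leading constants for nonsmooth strongly convex functions.

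When $\lambda$ is unknown, the methods of~\cite{JN,CO} lose logarithmic factors. Carmon and Hinder~\cite[Section~5.2]{CH} reduce the loss to doubly logarithmic factors, and the model selection bound in~\cite{LKBCH} also contains doubly logarithmic terms. Polyak--Ruppert averaging~\cite{PJ} is asymptotically efficient without knowledge of the curvature, but that statement concerns a fixed smooth instance as $t\to\infty$. Theorem~\ref{thm:main} holds at every time and uniformly over instances. By Theorem~\ref{thm:lower}, its leading term is within a factor $1+\varepsilon$ of that of the best tuned algorithm.

Theorem~\ref{thm:main} has three limitations. It controls the reported points, and the scans may query points far from $w^*$. It counts oracle queries only, and the algorithm needs to project onto, and optimize linear functions over, intersections of $\cW$ with balls and halfspaces. Finally, $C_\varepsilon$ is far too large for practical use, so the bound is numerically below~\eqref{eq:old} only when the logarithmic terms are very large. Theorem~\ref{thm:tuned} has none of these limitations, but it requires $\lambda$. We leave the best dependence on $\varepsilon$ open.

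\begin{thebibliography}{99}\small
\bibitem{ALBJ} L.~Aolaritei, L.~L\'evy, F.~Bach, M.~I.~Jordan. Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping rules. arXiv:2608.25551, 2026.
\bibitem{BR} S.~Bonnerjee, A.~Ramdas. A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570, 2026.
\bibitem{CH} Y.~Carmon, O.~Hinder. Making SGD parameter-free. COLT, 2022.
\bibitem{CFW} K.~Chen, Y.~Feng, T.~Wang. Revisiting stochastic gradient descent for strongly convex objectives: tight uniform-in-time bounds. arXiv:2508.20823, 2025.
\bibitem{CSWY} C.-N.~Chou, J.~S.~Sandhu, M.~B.~Wang, T.~Yu. A general framework for analyzing stochastic dynamics in learning algorithms. arXiv:2006.06171, 2020.
\bibitem{CO} A.~Cutkosky, F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
\bibitem{DH} J.~Duchi, S.~Haque. An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794, 2024.
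\bibitem{DHS} J.~Duchi, E.~Hazan, Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
\bibitem{Far} R.~H.~Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 1964.
\bibitem{HLPR} N.~Harvey, C.~Liaw, Y.~Plan, S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
\bibitem{HLR} N.~Harvey, C.~Liaw, S.~Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.
\bibitem{HK} E.~Hazan, S.~Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. JMLR, 2014.
\bibitem{HRMS} S.~Howard, A.~Ramdas, J.~McAuliffe, J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. Ann. Statist., 2021.
\bibitem{JN} A.~Juditsky, Y.~Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. Stochastic Systems, 2014.
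\bibitem{KT} S.~Kakade, A.~Tewari. On the generalization ability of online strongly convex programming algorithms. NIPS, 2008.
\bibitem{LKBCH} J.~Lawrence, A.~Kalinsky, H.~Bradfield, Y.~Carmon, O.~Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.
\bibitem{LZ} Z.~Liu, Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. ICLR, 2024.
\bibitem{NOR} A.~Nemirovski, S.~Onn, U.~Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
\bibitem{PRS} T.~Pham, A.~Rinaldo, P.~Sarkar. Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273, 2025.
\bibitem{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
\bibitem{PJ} B.~Polyak, A.~Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
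\bibitem{RSS} A.~Rakhlin, O.~Shamir, K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. arXiv:1109.5647; ICML, 2012.
\bibitem{Roc} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{vP} B.~P.~G.~van Parys. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425, 2026.
\end{thebibliography}

\appendix
\section{Details on the Lower Bound}
We prove Theorem~\ref{thm:lower} by reducing to the estimation of the bias of a coin. Choose $a\in(0,1/2)$ so small that
\[
\beta:=\frac{\gamma(1+a)^2}{2(1-a^2)}<1,\qquad\text{and let}\qquad b=\frac\sigma{\lambda(1+a)},\quad\cW=[-ab,ab].
\]
For $\theta\in[-a,a]$, let $F_\theta(w)=\frac\lambda2(w-b\theta)^2$. If the $t$-th query is at $w$, the answer is $\lambda(w-bZ_t)$, where the $Z_t\in\{-1,1\}$ are independent with mean $\theta$. The answers are unbiased and bounded by $\sigma\le G$, so this is an instance of the setup.

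Put $\hat\theta_t=w_t/b$. For $L>0$, the event $X_t>\gamma\sigma^2L/(\lambda^2t)$ is the event
\[
|\hat\theta_t-\theta|>r,\qquad\text{where }r=(1+a)\sqrt{\gamma L/t}.
\]
Draw $\theta$ uniformly from $[-a,a]$, and let $\bar Z_t$ be the mean of $Z_1,\dots,Z_t$. Given these coins and the internal randomness of the algorithm, the density of $\theta$ on $[-a,a]$ is proportional to $\exp(-t\,\mathrm{KL}(\bar Z_t,\theta))$. Here $\mathrm{KL}(x,\theta)$ is the relative entropy of a coin with mean $x$ from a coin with mean $\theta$. Its second derivative in $x$ is $1/(1-x^2)$, so
\[
\frac{(x-\theta)^2}2\le\mathrm{KL}(x,\theta)\le\frac{(x-\theta)^2}{2(1-a^2)}\qquad\text{for }x,\theta\in[-a,a].
\]
Suppose that $t\ge a^{-2}$ and $|\bar Z_t|\le a$. The normalizing integral is at most $\sqrt{2\pi/t}$. Integrating over an interval of length $t^{-1/2}$ next to $\bar Z_t$ shows that it is at least $e^{-2/3}/\sqrt t\ge1/(2\sqrt t)$. This has two consequences.
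\begin{itemize}
\item[(i)] The posterior density is at most $2\sqrt t$.
\item[(ii)] Suppose also that $r\ge t^{-1/2}$ and $U:=[\bar Z_t-2r,\bar Z_t+2r]\subseteq[-a,a]$. Then the posterior probability that $\theta\in U$ and $|\hat\theta_t-\theta|>r$ is at least
\[
q(L):=\frac1{\sqrt{2\pi}}\exp\Bigl(-\frac{((1+a)\sqrt{\gamma L}+1)^2}{2(1-a^2)}\Bigr)=e^{-(\beta+o(1))L}\qquad(L\to\infty).
\]
Indeed, if $\hat\theta_t\le\bar Z_t$, integrate over $(\bar Z_t+r,\bar Z_t+r+t^{-1/2}]$. Otherwise use its mirror image about $\bar Z_t$.
\end{itemize}

\paragraph{Last iterate convergence.}
Take $L=\log(1/\delta)$, with $\delta$ so small that $\gamma L\ge1$ and $q(L)>2\delta$. As $T\to\infty$, the probability that $U\subseteq[-a,a]$ tends to $1$. By (ii), for large $T$ the failure probability, averaged over $\theta$, exceeds $\delta$. So it exceeds $\delta$ for some $\theta$.

\paragraph{Strong uniform convergence.}
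Take $t_k=k!$ and $L_k=\log\log(et_k)=(1+o(1))\log k$. Let $r_k$ and $U_k$ be the corresponding $r$ and $U$. Since $\beta<1$, we have $\sum_kq(L_k)=\infty$. Fix a large $k_0$ and define the intervals
\[
I_k=[-a,a]\cap\bigcap_{k_0\le j\le k}[\hat\theta_{t_j}-r_j,\hat\theta_{t_j}+r_j].
\]
The numbers $\pi_k=\Pr[\theta\in I_k]$ decrease to a limit $\pi_\infty$. Both $U_k$ and $I_{k-1}$ are known at time $t_k$, so (ii) gives
\[
\pi_{k-1}-\pi_k\ge q(L_k)\Pr[U_k\subseteq I_{k-1}].
\]
If $\theta\in I_{k-1}$ but $U_k\not\subseteq I_{k-1}$, then one of two events occurs.
\begin{itemize}
\item $|\bar Z_{t_k}-\theta|>r_k$. By Chebyshev's inequality, this has probability at most $1/(\gamma L_k)=o(1)$.
\item $\theta$ lies in $I_{k-1}$, within $3r_k$ of one of its endpoints. By (i) at time $t_{k-1}$, this has probability at most $\Pr[|\bar Z_{t_{k-1}}|>a]+12r_k\sqrt{t_{k-1}}$. That is $o(1)$, because $r_k^2t_{k-1}=O(L_k/k)$.
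\end{itemize}
Hence $\pi_{k-1}-\pi_k\ge q(L_k)(\pi_\infty-o(1))$. The left side is summable, so $\pi_\infty=0$. This holds for every large $k_0$. Thus, almost surely, $|\hat\theta_{t_k}-\theta|>r_k$ for infinitely many $k$. By Fubini's theorem the same is true for almost every fixed $\theta$. \qed

\section{Details on SGD with a Known Strong Convexity Parameter}
We prove Theorem~\ref{thm:tuned}. After rescaling, we may assume that $\lambda=G=1$. Let $Y_t=t\|w_t-w^*\|$, so that $Y_0=0$ and $X_t=Y_t^2/t^2$.

\begin{lemma}\label{lem:cosh}
For every $\theta>0$, the process $e^{-\theta^2t/2}\cosh(\theta Y_t)$ is a supermartingale.
\end{lemma}
\begin{proof}
Condition on the first $t-1$ answers, and let $a=\|w_{t-1}-w^*\|\in[0,1]$. Let $\zeta=\ip{\hat g_t}{w_{t-1}-w^*}/a$, or $\zeta=0$ if $a=0$. Then $|\zeta|\le1$, and $\Exp\zeta\ge a$ by~\eqref{eq:sc}. Since the projection is nonexpansive,
\[
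Y_t^2\le t^2a^2-2ta\zeta+1 .
\]
The function $z\mapsto\cosh(\theta\sqrt z)$ is a power series with nonnegative coefficients. Hence $f(\zeta)=\cosh\bigl(\theta\sqrt{t^2a^2-2ta\zeta+1}\bigr)$ is convex and nonincreasing on $[-1,1]$. Bounding $f$ by its chord and using $\Exp\zeta\ge a$ gives
\[
\Exp\cosh(\theta Y_t)\le\frac{1+a}2\cosh\bigl(\theta(ta-1)\bigr)+\frac{1-a}2\cosh\bigl(\theta(ta+1)\bigr)=\Exp\cosh\bigl(\theta(Y_{t-1}+V)\bigr).
\]
Here $V$ equals $a-1$ or $a+1$, with probabilities $(1+a)/2$ and $(1-a)/2$. It has mean zero and lies in an interval of length $2$, so Hoeffding's lemma gives $\Exp e^{\pm\theta V}\le e^{\theta^2/2}$. The right side is therefore at most $e^{\theta^2/2}\cosh(\theta Y_{t-1})$.
\end{proof}

Fix $\ell,s>0$ and take $\theta=\sqrt{2\ell/s}$. Since $\cosh y\ge e^y/2$, Ville's inequality shows that, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:line}
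Y_t\le\frac\ell\theta+\frac{\theta t}2=\sqrt{2\ell t}\,\cosh\Bigl(\frac12\log\frac ts\Bigr)\qquad\text{for all }t\in\N .
\end{equation}

\paragraph{Last iterate convergence.}
Take $s=t=T$ and $\ell=\log(2/\delta)$ in~\eqref{eq:line}.

\paragraph{Strong uniform convergence.}
For each $k\ge0$, apply~\eqref{eq:line} with $s=e^{\varepsilon(k+1/2)}$ and $\ell_k=\log\bigl(4(k+1)^{1+\varepsilon}/(\varepsilon\delta)\bigr)$. Since $\sum_{k\ge0}(k+1)^{-1-\varepsilon}\le2/\varepsilon$, the failure probabilities sum to at most $\delta$.

Given $t$, choose $k$ with $e^{\varepsilon k}\le t<e^{\varepsilon(k+1)}$. Then $k+1\le\log(et)/\varepsilon$, and so
\[
tX_t\le2\cosh^2(\varepsilon/4)\,\ell_k\le2\Bigl(1+\frac\varepsilon8\Bigr)(1+\varepsilon)\Bigl(\log\frac4{\varepsilon^3\delta}+\log\log(et)\Bigr).
\]
The factor in front is at most $2+3\varepsilon$. \qed

\end{document}
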